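# Exponential Lower Bounds for Probabilistic Partial Set Covering with a Probability Oracle and Sampled Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to an exact probability oracle are needed to solve the probabilistic partial set covering problem (PPSC) with $n+1$ sets of unit cost. We consider randomized methods that have unlimited computing power and any prescribed number of sampled scenarios, but do not read the arc probabilities. This class contains the delayed constraint generation algorithms of Wu and Küçükyavuz, with any cuts derived from oracle values and scenarios. Under independent probability coverage with real arc probabilities, we show that for each fixed $\rho\ge1$ a $\rho$-approximation takes $(1+(\rho-1)^{\rho-1}/\rho^\rho)^n$ calls in the worst case, up to polynomial factors. This is the number needed for an arbitrary monotone constraint, although our instances have only $O(n^3)$ items. The best ratio attainable with polynomially many calls is $\Theta(n/\log n)$. For exact optimization, we give rational instances with polynomially many items that need $\Theta(2^n/\sqrt n)$ calls, under both independent coverage and linear thresholds. This bound persists if the oracle reports the whole distribution of the number of covered items at every query with positive success probability.

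## 1. Introduction

A chance-constrained combinatorial program asks for a cheapest binary decision $x$ under which a random event $\mathcal B(x)$ is sufficiently likely. With $\mathcal A(x)=\mathbb P(\mathcal B(x))$, a risk level $\epsilon\in(0,1)$ and unit costs, the problem is

$$
\mathrm{OPT}=\min\Big\{\sum_{j=0}^n x_j:\ \mathcal A(x)\ge 1-\epsilon,\ x\in\{0,1\}^{n+1}\Big\}. \tag{1.1}
$$

Wu and Küçükyavuz [14] assume an oracle that evaluates $\mathcal A(x)$ exactly, and they use it in two ways. Their exact algorithm generates strengthened no-good cuts from oracle values. Their sampling-based algorithm solves a scenario approximation and then calls the oracle to restore feasibility. They apply both to PPSC, in which $\mathcal B(x)$ is the event that the selected sets cover at least $\tau$ of $m$ items. The exact algorithm is slow on large instances, and the sampling-based one has no worst-case guarantee on cost. The authors suggest more effective feasibility cuts as a direction for research. We determine how far these methods can be improved in the worst case while they rely on oracle values and scenarios.

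For an arbitrary monotone constraint with a yes/no oracle, the answer is known. Hansel [8] shows that $O(2^n/\sqrt n)$ calls determine the feasible set. Esmer et al. [6] show that a $\rho$-approximation takes $\beta(\rho)^n$ calls up to polynomial factors, where

$$
\beta(\rho)=1+\frac{(\rho-1)^{\rho-1}}{\rho^\rho}\qquad(0^0=1).
$$

These results leave room for a much better method for PPSC, for three reasons. First, a PPSC instance has only $(n+1)m$ arc parameters. Second, its oracle returns exact real numbers, so the slightest dependence on a hidden solution may expose that solution. Third, a scenario shows the outcome of every arc. To our knowledge, no superpolynomial lower bound was known for PPSC methods that have both the exact oracle and scenarios. We discuss the related literature in Section 3.

Our contributions are as follows. All the lower bounds hold already for $\tau=m$.

- Under independent coverage with real arc probabilities, a $\rho$-approximation needs $\beta(\rho)^n$ calls up to polynomial factors, for every fixed $\rho$, every risk level and every number of scenarios. The instances have $O(n^3)$ items (Theorem 3.4).
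- In the same model, polynomially many calls and scenarios give no ratio better than $\Omega(n/\log n)$, even with $O(n\log^2n)$ items. At a suitable exponentially small risk level, this remains true if the method may exceed that level by a polynomial factor (Theorem 3.5).
- Under both independent coverage and linear thresholds, exact optimization needs $\Omega(2^n/\sqrt n)$ calls on rational instances with $O(n^4\log^2n)$ items. This matches Hansel's bound up to a constant factor (Theorem 3.10).

In Section 2 we define the class of methods and give a standard counting argument. Section 3 contains the new part, which is the construction of covering instances whose exact probabilities conceal the optimal solution. In Section 4 we apply the bounds to the algorithms of [14], and in Section 5 we state the remaining questions.

## 2. Methods with a Probability Oracle and Sampled Scenarios

Let $[n]=\{1,\dots,n\}$, and write $S(x)=\{j\in[n]:x_j=1\}$. The variable $x_0$ plays a separate role in our constructions. A *scenario* is a sample of the random data of the instance.

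**Definition 2.1.** A *$(Q,N)$-method* is a randomized algorithm with unlimited computing power. It is told the public data of an instance, receives $N\ge1$ independent scenarios, makes at most $Q$ adaptive oracle calls, and outputs a binary vector. It is *$\rho$-approximate* on a class of feasible instances if, on each of them, it outputs a feasible vector of cost at most $\rho\,\mathrm{OPT}$ with probability at least $2/3$.

For PPSC, the public data are $n$, $m$, $\tau$, $\epsilon$ and the coverage model.

The next proposition is the usual argument for a planted solution (see, e.g., [6, 11]), extended to allow scenarios. Given $L$, we say that $x$ *exposes* a set $R\subseteq[n]$ if $R\subseteq S(x)$ and $|S(x)|\le L$.

**Proposition 2.2.** *Let $1\le d\le L\le n$. For each $d$-element set $R\subseteq[n]$, let $I_R$ be an instance, all with the same public data. Suppose that there are a reference oracle and a reference scenario distribution, both independent of $R$, such that*

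1. *the oracle of $I_R$ agrees with the reference oracle at every $x$ that does not expose $R$;*
2. *the scenario distribution of $I_R$ is within total variation distance $1/(6N)$ of the reference distribution.*

*If on every $I_R$ a $(Q,N)$-method outputs a vector that exposes $R$ with probability at least $2/3$, then*

$$
Q+1\ \ge\ \frac12\binom nd\Big/\binom Ld .
$$

*Proof.* Run the method with the reference oracle and reference scenarios. Its queries and output form a list of at most $Q+1$ vectors, whose distribution does not depend on $R$. Each vector exposes at most $\binom Ld$ sets. Hence some $R$ is exposed by the list with probability at most $\pi=(Q+1)\binom Ld/\binom nd$.

Couple this run with a run on $I_R$, using the same internal randomness, so that all $N$ scenarios coincide with probability at least $5/6$. If they coincide and the reference list does not expose $R$, then the two runs are identical. Therefore $2/3\le1/6+\pi$. ∎

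We compare our lower bounds with the following known upper bounds. They use no scenarios, and they use the oracle only to test feasibility.

**Proposition 2.3.** *Suppose that $\mathcal A$ is nondecreasing and (1.1) is feasible.*

1. *An optimal solution can be found with $O(2^n/\sqrt n)$ calls.*
2. *For fixed $\rho\ge1$, there is a $\rho$-approximate method with $\beta(\rho)^n n^{O(1)}$ calls.*
3. *For $n\ge2$, there is an $O(n/\log n)$-approximate method with at most $n$ calls.*

*Proof.* Hansel [8] determines a monotone Boolean function of $v$ variables with $\binom v{\lfloor v/2\rfloor}+\binom v{\lfloor v/2\rfloor+1}$ evaluations, which gives part 1. Part 2 is the upper bound in [6, Theorem 5.1].

Part 3 is folklore. Split the variables into $\lfloor\log_2n\rfloor$ blocks of nearly equal size, and return the cheapest feasible union of blocks. An optimal solution meets at most $\mathrm{OPT}$ blocks, and their union is feasible. ∎

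## 3. Hard Instances of Probabilistic Partial Set Covering

An instance of PPSC has sets $0,1,\dots,n$, a collection of $m$ items, a target $\tau$, and a number $a_{j,i}\in[0,1]$ on the arc from set $j$ to item $i$. Given $x$, the items are covered independently, item $i$ with probability $P(x,i)$. We use the two models of [10, 14].

**Independent probability coverage.** Here $P(x,i)=1-\prod_j(1-a_{j,i}x_j)$. In a scenario, each arc is live independently with probability $a_{j,i}$.

**Linear thresholds.** Here $\sum_ja_{j,i}\le1$ and $P(x,i)=\sum_ja_{j,i}x_j$. In a scenario, each item independently keeps at most one incoming arc, and it keeps $(j,i)$ with probability $a_{j,i}$.

Let $\sigma(x)$ be the number of covered items. Then $\mathcal A(x)=\mathbb P(\sigma(x)\ge\tau)$ is nondecreasing [14], so Proposition 2.3 applies. For $\tau=m$ we have $\mathcal A(x)=\prod_iP(x,i)$.

Zhang et al. [16] introduce the problem for social networks, and they obtain logarithmic hardness of approximation from set cover. Xie and Ahmed [15] prove inapproximability for general chance-constrained covering. These results concern running time, whereas ours are unconditional and concern information. Swamy [12] gives sample lower bounds for probabilistically constrained covering without a probability oracle. Bateni et al. [2] and Horel and Singer [9] give exponential query lower bounds for coverage, but their oracles are approximate. Exactness matters: Chakrabarty and Huang [3] reconstruct any deterministic coverage function from $O(mn)$ exact values.

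**Example 3.1.** Deterministic instances cannot give our results, because one scenario reveals them. If $\tau=m$, they are also easy without scenarios. Extend an infeasible selection to a maximal infeasible one, using $O(n)$ calls. Its complement is the neighborhood of an item, which gives a covering inequality for the master problem. At most $m$ such rounds solve the instance.

For $\tau<m$ there is a simple hard family as long as scenarios are forbidden. Give each set in $[n]$ its own $d$ items, give each set in a hidden $d$-element set $R$ one more, and let $\tau=d(d+1)$. Then $R$ is the only feasible selection of size $d$, and every larger subset of $[n]$ is feasible. However, the gap is only one set, and either a scenario or $n$ values of $\sigma$ identify $R$.

### 3.1. A Quadrature Rule

Our first construction is related to those of Diakonikolas et al. [5], who hide structure by matching moments with Gaussian quadrature, and of Chen and Moitra [4], who hide a subset in a small mixture of product distributions. In our setting, the quantity to be matched is the nonlinear function $\prod_iP(x,i)$. It must be matched at all large queries as well, and a large gap in cost must remain.

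We use classical facts about the shifted Legendre polynomials [13],

$$
G_j(u)=\sum_{i=0}^j(-1)^{j+i}\binom ji\binom{j+i}i u^i .
$$

They are orthogonal on $[0,1]$, with $\int_0^1G_j^2=1/(2j+1)$ and $|G_j|\le1$ on $[0,1]$. The zeros $u_0,\dots,u_p$ of $G_{p+1}$ lie in $(0,1)$. There are weights $\omega_l>0$ such that $\sum_l\omega_lf(u_l)=\int_0^1f$ for every polynomial $f$ of degree at most $2p+1$. In particular,

$$
\sum_{l=0}^p\omega_lu_l^r=\frac1{r+1},\qquad r=0,\dots,p. \tag{3.1}
$$

**Lemma 3.2.** *Each node satisfies $u_l\ge1/((p+1)(p+2))$. Moreover, there is a linear map $M_p:\mathbb R^{p+1}\to\mathbb R^{p+1}$ such that $\|M_py\|_\infty\le24^p\|y\|_\infty$ and*

$$
\sum_{l=0}^p\omega_l\,(M_py)_l\,u_l^r=y_r,\qquad r=0,\dots,p.
$$

*Proof.* The two lowest coefficients of $G_{p+1}$ give $\sum_l1/u_l=(p+1)(p+2)$, which proves the first claim.

Let $Y$ be the linear functional on polynomials of degree at most $p$ with $Y(u^r)=y_r$. Define

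$$
(M_py)_l=\sum_{j=0}^p(2j+1)\,Y(G_j)\,G_j(u_l).
$$

Exactness of the rule and orthogonality give $\sum_l\omega_l(M_py)_lG_j(u_l)=Y(G_j)$ for $j\le p$. The required identities follow by linearity.

The absolute values of the coefficients of $G_j$ sum to at most $\sum_i\binom ji2^{j+i}=6^j$. Hence $|(M_py)_l|\le(p+1)^26^p\|y\|_\infty\le24^p\|y\|_\infty$. ∎

### 3.2. Lower Bounds for Approximation under Independent Probability Coverage

We first describe the idea. Each set in the hidden solution $R$ covers some items with certainty. If a query omits $r\ge1$ sets of $R$, then $r$ such groups of items are at risk. By (3.1), we can make the risk of each group proportional to $1/r$. To first order, the total risk is then the same for all $r\ge1$, and it vanishes for $r=0$.

Two dependencies on $R$ remain. One comes from the higher-order terms, and the other from large queries that contain $R$. A second family of items, of much smaller risk, cancels both exactly.

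Let $1\le d\le K\le L\le n$ be integers and let $\eta\in(0,1)$. Define

$$
\Lambda=24^{2n},\qquad \zeta=\frac{\eta}{(d+1)(d+2)},\qquad z=\Big(\frac{\zeta^n}{8\Lambda}\Big)^{1/(L-K+1)},\qquad c=z^{L+1},\qquad \mu=cz^K .
$$

Since $1\le L-K+1\le n$, these numbers satisfy

$$
c\le z\le\zeta\le\frac\eta6,\qquad \mu\le\frac{\zeta^n}{8\Lambda},\qquad cz^{L+1}=c^2=\frac{\mu\zeta^n}{8\Lambda}. \tag{3.2}
$$

**Proposition 3.3.** *Let $p_0\in(0,1]$. For each $d$-element set $R\subseteq[n]$ there is an independent coverage instance $I_R$, with real arc probabilities and*

$$
\tau=m=(d+1)^2(n+1)+d(d+1)+1,
$$

*that has the following properties. Write $S=S(x)$ and $k=|S|$.*

1. *If $x_0=0$, then $\mathcal A(x)=0$. If $x_0=1$, then $\mathcal A(x)=p_0e^{-H(S)}$, where*
$$
H(S)=\frac{\mu\zeta^k}{k+1}+cz^k\,\mathbf 1[\,R\not\subseteq S\text{ or }k>L\,]. \tag{3.3}
$$
2. *If $R\not\subseteq S$ and $k\le K$, then $H(S)\ge\mu$. Otherwise $H(S)\le\eta\mu/4$.*
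3. *The scenario distribution is within total variation distance $(n+1)m\eta$ of a distribution that does not depend on $R$.*

*Proof.* Let $(u_l,\omega_l)_{l=0}^d$ and $(v_h,\omega'_h)_{h=0}^n$ be the quadrature rules for $p=d$ and $p=n$. Let $\theta\in[-1,1]^{(d+1)\times(n+1)}$ be a matrix to be chosen later.

*Construction.* One *control item* has an arc of probability $p_0$ from set $0$, and probability zero from every other set. This gives $\mathcal A(x)=0$ when $x_0=0$.

There is a type I item $(j,l)$ for each $j\in R$ and each $l$. There is a type II item $(j,l,h)$ for each $j\in R\cup\{*\}$ and each $l,h$, where $*$ is an extra symbol that is not a set. We label items by the position of $j$ in $R$, so the labels do not depend on $R$. The table gives the probability $1-a$ that an arc fails.

| Item | From set $0$ | From set $j$, if $j\ne*$ | From a set in $R\setminus\{j\}$ | From a set in $[n]\setminus R$ |
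|---|---|---|---|---|
| $(j,l)$ | $c\,\omega_lu_l^{d-1}$ | $0$ | $z/u_l$ | $z$ |
| $(j,l,h)$ | $\mu\,\omega_l\omega'_h(1+\theta_{lh})u_l^d$ | $0$ | $\zeta v_h/u_l$ | $\zeta v_h$ |

By Lemma 3.2 and (3.2), every entry lies in $[0,\eta]$. Thus the instance is well defined, and all the arcs in the table are live with probability at least $1-(n+1)m\eta$. The control arc does not depend on $R$. This proves part 3.

*The oracle.* Let $x_0=1$ and $r=|R\setminus S|$. An item whose first index lies in $S$ is covered surely. Of the others, for each $l$ there are $r$ items of type I, and for each $(l,h)$ there are $r+1$ items of type II. They are uncovered with probabilities

$$
q_l=c\,\omega_lu_l^{r-1}z^k\qquad\text{and}\qquad q_{lh}=\mu\,\omega_l\omega'_h(1+\theta_{lh})\,u_l^r(\zeta v_h)^k,
$$

respectively. Hence $\mathcal A(x)=p_0e^{-H_1-H_2}$, where

$$
H_1=-r\sum_l\ln(1-q_l),\qquad H_2=-(r+1)\sum_{l,h}\ln(1-q_{lh}).
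$$

We regard these as functions on the whole grid $0\le r\le d$, $0\le k\le n$, with $H_1=0$ for $r=0$. Put $\psi(q)=-\ln(1-q)-q$, so that $0\le\psi(q)\le q^2$ for $0\le q\le1/2$.

For $r\ge1$, equation (3.1) gives $r\sum_lq_l=cz^k$, and so $r\sum_lq_l^2\le c^2$. Therefore

$$
H_1=cz^k\,\mathbf 1[r\ge1]+\nu(r,k),\qquad 0\le\nu(r,k)\le c^2. \tag{3.4}
$$

Applying (3.1) in both indices gives

$$
H_2=\frac{\mu\zeta^k}{k+1}+(r+1)\big(\mu\zeta^k\,(B\theta)(r,k)+\Psi_\theta(r,k)\big), \tag{3.5}
$$

where

$$
(B\theta)(r,k)=\sum_{l,h}\omega_l\omega'_h\theta_{lh}u_l^rv_h^k,\qquad \Psi_\theta(r,k)=\sum_{l,h}\psi(q_{lh}).
$$

Since $\sum_{l,h}q_{lh}\le2\mu\zeta^k$, we have $0\le\Psi_\theta(r,k)\le4\mu^2\zeta^{2k}$.

*Choice of $\theta$.* Define

$$
\Delta(r,k)=cz^k\,\mathbf 1[r=0,\ k>L]-\nu(r,k).
$$

By (3.2) and (3.4), $|\Delta(r,k)|\le\mu\zeta^n/(8\Lambda)$. By (3.4) and (3.5), the sum $H_1+H_2$ equals (3.3) provided that $B\theta=y_\theta$, where

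$$
y_\theta(r,k)=\frac1{\mu\zeta^k}\Big(\frac{\Delta(r,k)}{r+1}-\Psi_\theta(r,k)\Big).
$$

For every $\theta$ in the cube,

$$
\|y_\theta\|_\infty\le\frac1{8\Lambda}+4\mu\le\frac1\Lambda .
$$

Let $M=M_d\otimes M_n$, which applies the maps of Lemma 3.2 in the two indices. Then $BM$ is the identity, and $\|My\|_\infty\le\Lambda\|y\|_\infty$. Thus $\theta\mapsto My_\theta$ is a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point, and this point satisfies $B\theta=y_\theta$. This proves part 1.

*The gap.* If $R\not\subseteq S$ and $k\le K$, then $H(S)\ge cz^K=\mu$. Otherwise $k\ge1$, so the first term of (3.3) is at most $\mu\zeta/2$. In this case the second term is nonzero only when $k>K$, and it is then at most $\mu z\le\mu\zeta$. Hence $H(S)\le3\mu\zeta/2\le\eta\mu/4$. This proves part 2. ∎

By (3.3), the oracle's reply depends only on $x_0$ and $|S(x)|$ unless $x$ exposes $R$. The family therefore satisfies the first condition of Proposition 2.2.

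**Theorem 3.4.** *Let $\epsilon\in(0,1)$, $\rho\ge1$ and $n,N\ge1$. Consider the feasible unit-cost independent coverage instances with $n+1$ sets, real arc probabilities, risk level $\epsilon$ and $\tau=m\le2(n+1)^3$. Every $(Q,N)$-method that is $\rho$-approximate on this class satisfies*

$$
Q+1\ \ge\ \frac{\beta(\rho)^n}{2e\rho\,(n+1)}.
$$

*Proof.* Let $t=\beta(\rho)-1=\rho^{-1}(1-1/\rho)^{\rho-1}$, so that $1/(e\rho)\le t\le1$. By the binomial theorem, some $d\in\{0,\dots,n\}$ has $\binom ndt^d\ge\beta(\rho)^n/(n+1)$.

Put $K=\lfloor\rho(d+1)\rfloor-1\ge d$. Since $K-d\le(\rho-1)(d+1)$ and a binomial probability is at most one,

$$
1\ \ge\ \binom{K+1}{d+1}\rho^{-(d+1)}(1-1/\rho)^{K-d}\ \ge\ \binom Kd\,t^{d+1}.
$$

Consequently,

$$
\binom nd\Big/\binom Kd\ \ge\ \frac{\beta(\rho)^n}{e\rho\,(n+1)}. \tag{3.6}
$$

If $d=0$ or $K>n$, the left side of (3.6) is at most one, and the theorem holds trivially.

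Otherwise, apply Proposition 3.3 with

$$
L=K,\qquad \eta=\min\Big\{\epsilon,\ \frac1{6N(n+1)m}\Big\},\qquad p_0=(1-\epsilon)e^{\mu/2}.
$$

Here $m\le2(n+1)^3$, and $p_0\le1$ because $\mu\le\epsilon$. A vector is feasible exactly when $x_0=1$ and $H(S)\le\mu/2$. By part 2 of Proposition 3.3, the last inequality holds exactly when $R\subseteq S$ or $|S|>K$.

Thus $\mathrm{OPT}=d+1$. A feasible vector of cost at most $\rho(d+1)$ has $|S|\le K$, so it exposes $R$. Proposition 2.2 and (3.6) give the result. ∎

By Proposition 2.3, the base $\beta(\rho)$ is optimal for each fixed $\rho$. For example, a 2-approximation takes $1.25^n$ calls up to polynomial factors. Since $\beta(\rho)^n\ge2^{n/(e\rho)}$, a polynomial number of calls forces $\rho=\Omega(n/\log n)$. This matches part 3 of Proposition 2.3.

Next, we show that the bound on the ratio needs only a nearly linear number of items. At small risk levels it also survives a large violation of the chance constraint.

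**Theorem 3.5.** *Fix $C\ge1$ and $\epsilon\in(0,1)$. Let $n$ be sufficiently large, let $Q,N\le n^C$, and put $\rho_n=n/(5(C+1)\log_2n)$. Consider the feasible unit-cost independent coverage instances with $n+1$ sets, real arc probabilities and $\tau=m=O(n\log^2n)$.*

1. *No $(Q,N)$-method is $\rho_n$-approximate on these instances at risk level $\epsilon$.*
2. *There is a risk level $\epsilon_n$, with $\ln(1/\epsilon_n)=\Theta(n\log n)$, at which the same is true even if the output need only satisfy $\mathcal A(x)\ge1-n^C\epsilon_n$.*

*Proof.* Apply Proposition 3.3 with

$$
d=\lceil(C+1)\log_2n\rceil,\qquad K=\lfloor n/4\rfloor,\qquad L=\lfloor n/2\rfloor,\qquad \eta=n^{-C-3}.
$$

Then $m=O(n\log^2n)$. For large $n$ we have $\eta\le\epsilon$, $(n+1)m\eta\le1/(6N)$ and $\rho_n(d+1)\le K+1$. Moreover,

$$
\binom nd\Big/\binom Ld\ \ge\ 2^d\ \ge\ n^{C+1}\ >\ 2(Q+1).
$$

By Proposition 2.2, it suffices to show that $R\cup\{0\}$ is feasible and that every acceptable output with $|S|\le K$ contains $R$.

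For part 1, take $p_0=(1-\epsilon)e^{\mu/2}$ and argue as in Theorem 3.4.

For part 2, take $p_0=1$ and $\epsilon_n=\eta\mu/4$. The selection $R\cup\{0\}$ fails with probability at most $H(R)\le\epsilon_n$. A selection with $|S|\le K$ and $R\not\subseteq S$ fails with probability at least $1-e^{-\mu}\ge\mu/2>n^C\epsilon_n$. Finally,

$$
\ln\frac1\mu=\frac{K+L+1}{L-K+1}\,\ln\frac{8\Lambda}{\zeta^n}=\Theta(n\log n),
$$

and so $\ln(1/\epsilon_n)=\Theta(n\log n)$. ∎

Part 2 nearly matches the standard greedy guarantee (see [7] and the appendix of [16]). Suppose that $\tau=m$ and that some single set has success probability at least $1/2$, as set $0$ does in part 2. The function $\ln\mathcal A$ is nondecreasing and submodular on the selections that contain this set. After $\lceil\mathrm{OPT}\ln(1/\epsilon)\rceil$ greedy steps we therefore have $\mathcal A(x)\ge(1-\epsilon)e^{-\epsilon}\ge1-2\epsilon$.

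Thus $O(n^2)$ calls give the ratio $\ln(1/\epsilon)+2$ at doubled risk. Our lower bound is

$$
\rho_n=\Omega\left(\frac{\ln(1/\epsilon_n)}{(\ln\ln(1/\epsilon_n))^2}\right).
$$

As a function of the risk level, the greedy guarantee is therefore optimal up to this denominator, among methods with polynomially many calls and scenarios.

**Remark 3.6.** The arc probabilities in Proposition 3.3 need not be rational. For rational data, Theorem 3.4 holds against an oracle of any prescribed finite accuracy $2^{-b}$.

To see this, note that in its proof every value of $\mathcal A$ is at distance at least $(1-\epsilon)\mu/4$ from $1-\epsilon$. For fixed $\epsilon$, the quantity $\ln(1/\mu)$ is polynomial in $n$ and $\log N$. Also, $\mathcal A(x)$ is 1-Lipschitz in each arc probability. Rounding the arc probabilities up to $\mathrm{poly}(n,b,\log N)$ bits thus preserves the feasible sets and the scenario bound, and changes $\mathcal A$ by less than $2^{-b}$. The oracle may then reply with the unrounded values.

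### 3.3. A Lower Bound for Exact Optimization with Rational Data in Both Models

The previous construction matches a single number at each query. It also combines arcs of probability one with other arcs into the same item, which linear thresholds do not permit. We now give a combinatorial construction that works in both models and matches the entire multiset of coverage probabilities.

The first ingredient is the familiar numbering of the vertical and horizontal steps of a lattice path. What we need is that the numbers are affine functions of $x$. For $h\in[n]$, define

$$
\ell_h(x)=x_1+\dots+x_h-h(1-x_h).
$$

**Lemma 3.7.** *If $|S(x)|=k$, then $\ell_1(x),\dots,\ell_n(x)$ is a rearrangement of $1,\dots,k,-1,\dots,-(n-k)$.*

*Proof.* If $x_h=1$, then $\ell_h(x)$ counts the ones among $x_1,\dots,x_h$. If $x_h=0$, then $-\ell_h(x)$ counts the zeros among them. ∎

For instance, $(x_1,\dots,x_4)=(1,0,0,1)$ gives the values $(1,-1,-2,2)$, and $(0,1,1,0)$ gives $(-1,1,2,-2)$. The functions depend on the order of the variables, but their multiset of values reveals nothing about that order.

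The second ingredient comes from discrete tomography. For a finite set $W$ of affine functions of one variable, let $W(y)$ denote the multiset of their values at $y$. The counting step below is the pigeonhole argument of Alpers and Larman [1] for lattice sets with equal X-rays. We add a shift that forces a disagreement at a prescribed point.

**Lemma 3.8.** *For each integer $U\ge2$ there are sets $W,W'$ of affine functions, with integer coefficients bounded by a polynomial in $U$, such that $|W|=|W'|=O(U^3\log^2U)$ and*

$$
W(y)=W'(y)\quad(y=1,\dots,U),\qquad W(0)\ne W'(0).
$$

*Proof.* Choose an integer $g=O(U\log U)$ with $g>2U\log_2(g+1)$. Consider the $g^2U$ functions $\alpha y+\lambda$ with integers $0\le\alpha<g$ and $0\le\lambda<gU$. At each $y\in[U]$ their values lie in $\{0,\dots,2gU-1\}$, and each value is taken at most $g$ times.

As $W$ ranges over the subsets of these functions, the tuple $(W(1),\dots,W(U))$ therefore takes at most $(g+1)^{2gU^2}<2^{g^2U}$ values. Hence two distinct subsets $W,W'$ give the same tuple. In particular, $|W|=|W'|$.

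The polynomial

$$
F(X,Z)=\sum_{\alpha y+\lambda\in W}X^\alpha Z^\lambda-\sum_{\alpha y+\lambda\in W'}X^\alpha Z^\lambda
$$

is nonzero and has degree less than $g$ in $X$. For an integer $y$, we have $W(y)=W'(y)$ exactly when $X=Z^y$ is a root of $F$ in the field $\mathbb Q(Z)$. So $W(y)\ne W'(y)$ for some $y\in\{-g+1,\dots,0\}$.

Let $y_0$ be the largest such integer. The multisets agree at $y_0+1,\dots,U$. Replacing every function $f(y)$ by $f(y+y_0)$ proves the lemma. ∎

**Proposition 3.9.** *Let $1\le d<n$, and let $\epsilon,\eta\in(0,1)$ be rational. In either coverage model, there are unit-cost instances $I_R$, indexed by the $d$-element sets $R\subseteq[n]$, with risk level $\epsilon$ and a common $\tau=m=O(n^4\log^2n)$, that have the following properties.*

1. *The data are rational, with encoding length polynomial in $n$ and the encoding lengths of $\epsilon$ and $\eta$.*
2. *If $x_0=0$, then $\mathcal A(x)=0$. If $x_0=1$ and $S(x)\ne R$, then the multiset of the numbers $P(x,i)$ depends only on $|S(x)|$, and not on $R$.*
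3. *The selection $R\cup\{0\}$ is the unique optimal solution.*
4. *The scenario distribution is within total variation distance $\eta$ of a distribution that does not depend on $R$.*

*Proof.* We construct the instance for $R=[d]$. The others are obtained by permuting the sets $1,\dots,n$. Write $S=S(x)$ and $k=|S|$.

*Scores.* Define the affine functions

$$
y_h(x)=d+k-2\ell_h(x),\qquad h\in[n].
$$

For $h\le d$ we have $-d\le\ell_h(x)\le\min\{d,k\}$. Also, $\ell_h(x)=d=k$ with $h\le d$ holds only when $h=d$ and $S=R$. Consequently, for $h\le d$,

$$
0\le y_h(x)\le4n,\qquad\text{and}\qquad y_h(x)=0\iff h=d\text{ and }S=R. \tag{3.7}
$$

Take $W,W'$ from Lemma 3.8 with $U=4n$. Create an item $(h,f)$ for each $h\le d$ and $f\in W'$, and for each $h>d$ and $f\in W$. Its *score* is $f(y_h(x))$. Add a control item as in Proposition 3.3, with $p_0$ to be chosen. Then $m=n|W|+1$.

If $S\ne R$, then (3.7) gives $W'(y_h(x))=W(y_h(x))$ for all $h\le d$. The multiset of scores is therefore

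$$
\biguplus_{h=1}^nW(y_h(x)). \tag{3.8}
$$

By Lemma 3.7, this multiset depends only on $k$. If $S=R$, the multiset of scores is (3.8) for $k=d$, with one copy of $W(0)$ replaced by $W'(0)$.

*Arc probabilities.* Let $D$ be an integer, polynomial in $n$, that bounds the absolute values of all coefficients of the affine functions $f(y_h(x))$, for $f\in W\cup W'$ and $h\in[n]$. This includes their constant terms. Put $T=(n+1)(2D+1)$.

If item $i$ has score $s_{0,i}+\sum_{j=1}^ns_{j,i}x_j$, let $w_{j,i}=D+1+s_{j,i}$ for $0\le j\le n$. Each $w_{j,i}$ lies in $\{1,\dots,2D+1\}$. The integer

$$
t_i(x)=w_{0,i}+\sum_{j=1}^nw_{j,i}x_j
$$

lies in $[1,T]$, and it equals the score plus $(D+1)(k+1)$.

Let $\gamma>0$ satisfy $mT\gamma\le\min\{\epsilon,\eta\}$, and define the arcs as follows.

| Model | $a_{0,i}$ | $a_{j,i}$ for $j\ge1$ | $\varphi(t)$ |
|---|---|---|---|
| Independent coverage | $1-\gamma^{w_{0,i}}$ | $1-\gamma^{w_{j,i}}$ | $1-\gamma^t$ |
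| Linear thresholds | $1-\gamma T+\gamma w_{0,i}$ | $\gamma w_{j,i}$ | $1-\gamma(T-t)$ |

The linear threshold weights are nonnegative and sum to at most one. In both models, $P(x,i)=\varphi(t_i(x))\ge1-\gamma T>0$ when $x_0=1$. Together with (3.8), this proves part 2.

With probability at least $1-mT\gamma$, the arcs into these items take a fixed pattern in a scenario. Under independent coverage all of them are live, and under linear thresholds every item keeps its arc from set $0$. Both patterns are invariant under permutations of $[n]$. This proves part 4.

*Choice of $\gamma$.* Let $E$ and $E'$ be the multisets $W(0)$ and $W'(0)$, shifted by $(D+1)(d+1)$. They are distinct, have equal size, and lie in $[1,T]$. We claim that

$$
\prod_{t\in E}\varphi(t)\qquad\text{and}\qquad\prod_{t\in E'}\varphi(t) \tag{3.9}
$$

are distinct polynomials in $\gamma$.

Cancel the common elements of $E$ and $E'$, and let $t^*$ be the smallest remaining element. It occurs on only one side. The other side contains a larger element, so $t^*<T$. Under independent coverage, the two reduced products differ in the coefficient of $\gamma^{t^*}$. Under linear thresholds, $1/(T-t^*)$ is a root of exactly one of them. The claim follows.

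The polynomials (3.9) have degree at most $mT$. With $J=\lceil mT/\min\{\epsilon,\eta\}\rceil$, they therefore differ at one of the points $1/J,\,1/(J+1),\dots,1/(J+mT)$. Let $\gamma$ be this point. The choices of $m$, $D$ and $\gamma$ are symmetric in $W$ and $W'$, so we may assume that the product over $E'$ is the larger.

*The optimum.* Let $\Pi$ be the probability that $R\cup\{0\}$ covers all items other than the control item. Then $\Pi\ge1-mT\gamma\ge1-\epsilon$. Set $p_0=(1-\epsilon)/\Pi\le1$.

Now $R\cup\{0\}$ succeeds with probability exactly $1-\epsilon$. Every other selection with $x_0=1$ and $|S|=d$ has the smaller product in (3.9) in place of the larger, so it is infeasible. Since $d<n$, every smaller $S$ is contained in a $d$-element set other than $R$, and it is infeasible by monotonicity. This proves part 3.

Finally, $m$ and all exponents of $\gamma$ are polynomial in $n$, which gives part 1. ∎

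**Theorem 3.10.** *Let $n\ge2$, $N\ge1$, and let $\epsilon\in(0,1)$ be rational. In either coverage model there is a family of unit-cost instances with $n+1$ sets, risk level $\epsilon$ and $\tau=m=O(n^4\log^2n)$, on which every $1$-approximate $(Q,N)$-method satisfies*

$$
Q+1\ \ge\ \frac12\binom n{\lfloor n/2\rfloor}.
$$

*The instances are rational, with encoding length polynomial in $n$, $\log N$ and the encoding length of $\epsilon$. The bound holds even if, whenever $\mathcal A(x)>0$, the oracle also returns the unordered multiset of the numbers $P(x,i)$, and hence the distribution of $\sigma(x)$.*

*Proof.* Apply Proposition 3.9 with $d=\lfloor n/2\rfloor$ and $\eta=1/(6N)$. With $L=d$, a vector exposes $R$ exactly when $S(x)=R$. Parts 2 and 4 give the two conditions of Proposition 2.2, also for the stronger oracle. By part 3, an optimal output exposes $R$. ∎

## 4. Implications for Delayed Constraint Generation

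The exact algorithm of [14] makes at most $n+2$ oracle calls per iteration. By Theorem 3.10, it needs $\Omega(2^n/n^{3/2})$ iterations on some rational instances of polynomial size, in each of the two models.

Stronger cuts from the oracle do not remove this behavior. Any exact variant that spends $2^{o(n)}$ calls per iteration needs $2^{(1-o(1))n}$ iterations in the worst case. This covers sequential lifting with polynomially many calls, and cuts that use the numerical values of $\mathcal A$. It also covers raising the right-hand side of the no-good cut to any $\kappa=o(n)$ by enumeration.

The sampling-based algorithm of [14] derives its submodular and facet-defining inequalities from scenarios, and its remaining cuts from the oracle. Theorem 3.4 therefore applies to it, whatever inequalities are used for the scenario problem. For each sample size and each polynomial budget of calls, there is an independent coverage instance with real arc probabilities on which, with probability greater than $1/3$, it either exceeds the budget or pays $\Omega(n/\log n)$ times the optimum.

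These are worst-case statements, and they are consistent with the small gaps reported in [14]. Our instances have success probabilities very close to the threshold, as they must. If every value $\mathcal A(x)$ were at distance at least $\delta$ from $1-\epsilon$, then $O(n/\delta^2)$ scenarios would decide the feasibility of all vectors with high probability, by Hoeffding's inequality and a union bound.

The bounds do not apply to methods that read the arc probabilities, such as the compact mixed-integer formulation of [14]. In Proposition 3.3, for example, $R$ consists of those sets in $[n]$ that have an arc of probability one, so a single pass over the data finds the optimum.

## 5. Conclusions and Future Work

We have shown that, in the worst case, an exact probability oracle and sampled scenarios give no substantial advantage for PPSC over a yes/no test of an arbitrary monotone constraint. For exact optimization, this holds up to a constant factor in the number of calls, in both coverage models and with rational data. For each fixed approximation ratio, it holds up to polynomial factors under independent coverage with real data. Feasibility cuts with better worst-case guarantees must therefore use further information about the instance.

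Three questions remain. We do not know whether Theorem 3.4 holds for $\rho>1$ when the data are rational of polynomial length and the oracle is also exact. We have not determined the number of calls needed for approximation under linear thresholds. Finally, Theorem 3.10 does not cover an oracle that reports the distribution of $\sigma(x)$ at queries with $\mathcal A(x)=0$.
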